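# The Exact Minimax Risk of Balancing When Basis Functions Outnumber Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how well a population mean with missing outcomes can be estimated by weights that do not use the outcomes, when the number of basis functions $k$ exceeds the sample size $n$. Suppose the basis is bounded, the regression coefficients have $l_1$ norm at most $b$, and the propensity score is at least $\eta$. As $k/n\to\infty$, we show that the minimax mean square error is asymptotically $2b^2\frac{1-\eta}{\eta}\frac{\log(k/n)}{n}$. A balancing estimator that needs no tuning attains this risk, and no estimator, doubly robust or otherwise, improves the constant. We then show that the best weights incur the same risk when there is a single confounder, although a doubly robust estimator is efficient in that case. Weighting alone is therefore uniformly $\sqrt n$ consistent in mean square if and only if $k=O(n)$.

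## 1 Introduction

Many estimators of a treatment effect, or of a mean with missing data, are weighted averages of observed outcomes whose weights depend only on covariates and treatment status. Such weights can be fixed before any outcome is seen, which is often regarded as a safeguard for an observational study (Rubin, 2008). Following Qiu (2020), we call the resulting estimators *balancing plug-in* (BP) estimators. The main alternative is a doubly robust (DR) estimator, which adds a fitted outcome regression.

Qiu (2020) compares the two approaches by their remainders in a series space of dimension $k$. He finds that a DR structure adds little to his BP estimator when $k<n$, and he turns to a DR estimator when $k\ge n$. His footnote 17 suggests minimax weights for an $l_1$ ball as another possible remedy. Since this comparison concerns particular weights, it leads to a question about the whole class. *Once $k$ exceeds $n$, what is the smallest risk that any weights can attain, and how much of it is the price of not looking at outcomes?*

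We answer this question for the missing data mean. Let $\eta$ be the overlap constant, let $V:=(1-\eta)/\eta$, and let $b$ bound the $l_1$ norm of the regression coefficients. The answer is governed by

$$2Vb^2\,\frac{\log(k/n)}{n}. \tag{1.1}$$

Our finite sample result bounds the mean square error of a BP estimator by (1.1), up to lower order terms. The bound is $O(1/n)$ whenever $k=O(n)$. It holds for every bounded basis and covariate distribution, with no eigenvalue condition and no model for the propensity score.

Our asymptotic results are two lower bounds. First, (1.1) is the exact minimax risk over the $l_1$ ball among *all* estimators, so on this ball ignoring outcomes costs nothing. Second, (1.1) remains the exact minimax risk among BP estimators when the regression and the propensity score each depend on one covariate, whereas a DR estimator then has risk $O(1/n)$. With $s$ confounders the ratio of the two risks grows like $s\log(k/n)$, which can be a power of $n$.

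Our weights are of the type proposed by Zubizarreta (2015) and Athey et al. (2018). Existing analyses compare them with the true inverse propensity weights and obtain imbalance of order $\sqrt{\log k/n}$; see Ben-Michael et al. (2021). That bound does not give the $\sqrt n$ rate for any growing $k$. Hirshberg et al. (2019) improve on this comparison in reproducing kernel Hilbert spaces. Athey et al. (2018) also state that weighting alone is not $\sqrt n$ consistent in high dimensions, pointing to the bias left by approximate balance. To our knowledge, no lower bound over all weights has been proved in their sparse setting, and the boundary $k=O(n)$ has not been identified.

The closest minimax results concern a regression coefficient. Armstrong et al. (2020) obtain the order $\sqrt{\log k/n}$ under an $l_1$ bound. Bradic et al. (2019) prove a lower bound of that order under approximate sparsity, when $k$ is at least about $n^2$. Neither gives $\log(k/n)$ or a constant. Donoho (1994) shows that linear estimators are nearly minimax over convex classes in a fixed design. His bound does not apply here, because our least favorable regression must be chosen before the design is drawn.

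Several tools are borrowed. The factor $\log(k/n)$ is familiar from Spencer (1985) and from localized widths of convex hulls (Bellec, 2019). Our upper bound combines Maurey's sampling argument (Pisier, 1981), the margin argument of Schapire et al. (1998), and the duality between balancing weights and offset processes (Liang et al., 2015; Hirshberg and Wager, 2021).

Section 2 sets out the framework and Section 3 gives the finite sample bound. Section 4 establishes optimality among all estimators. Section 5 compares BP and DR estimators under sparsity. All proofs are in the Appendices.

## 2 Framework

### 2.1 Set-up

We observe $(X_i,T_i,Y_i)$ for $i=1\dots n$, where $T_i\in\{0,1\}$ and $Y_i=T_iY_i^*$. The target is $\theta_0:=\mathbb E[Y_i^*]$. Write

$$\gamma_0(x):=\mathbb E[Y_i^*|X_i=x],\qquad e_i:=Y_i^*-\gamma_0(X_i),\qquad \pi(x):=\mathbb P\{T_i=1|X_i=x\}.$$

The Riesz representer is $\alpha_{0i}:=T_i/\pi(X_i)$. Let $p=(p_1,\dots,p_k)'$ be the basis, and fix $\eta\in(0,1)$ and $\sigma>0$.

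**Assumption O.**

1. *The sample is iid, $Y_i^*$ and $T_i$ are independent given $X_i$, and $\pi(X_i)\ge\eta$ almost surely.*
2. *$\mathbb E[e_i^2|X_i]\le\sigma^2$ almost surely.*
3. *$|p_j|\le1$ for all $j$, and $\gamma_0=\beta'p$ with $\|\beta\|_1\le b$.*

Our upper bounds hold for any such basis. For minimax statements we take $p(x)=(1,x')'$ on $[-1,1]^{k-1}$, and let $\mathcal P_1(b)$ be the set of all laws satisfying Assumption O.

### 2.2 BP and DR estimators

Let $\mathscr X_n:=\{(X_i,T_i)\}_{i=1}^n$, and let $\mathbb E_n$ denote the sample average. *Weights* are any measurable function $\alpha=\alpha(\mathscr X_n)\in\mathbb R^n$ with $\alpha_i=0$ whenever $T_i=0$. They need not lie in the series space. Define

$$\theta_{BP}(\alpha):=\mathbb E_n[\alpha Y],\qquad \theta_{DR}(\alpha,\hat\beta):=\mathbb E_n[\hat\beta'p(X)+\alpha(Y-\hat\beta'p(X))].$$

The BP class contains matching, inverse propensity weighting with any score fitted from $\mathscr X_n$, and ridge imputation with a fixed penalty.

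Let $\mathcal I(\alpha):=\mathbb E_n[(1-\alpha)p(X)]$ be the vector of imbalances. Then

$$\theta_{DR}(\alpha,\hat\beta)-\theta_0=(\mathbb E_n\gamma_0-\theta_0)+\mathbb E_n[\alpha e]+(\hat\beta-\beta)'\mathcal I(\alpha), \tag{2.1}$$

and $\hat\beta=0$ gives the error of $\theta_{BP}(\alpha)$. For a model $\mathcal P$ we compare

$$\mathcal R(\mathcal P):=\inf_{\hat\theta}\sup_{\mathbb P\in\mathcal P}\mathbb E(\hat\theta-\theta_0)^2,\qquad \mathcal R_{BP}(\mathcal P):=\inf_{\alpha}\sup_{\mathbb P\in\mathcal P}\mathbb E(\theta_{BP}(\alpha)-\theta_0)^2,$$

where the first infimum is over all estimators.

## 3 A BP estimator with a finite-sample guarantee

Let $\|\alpha\|_n^2:=\mathbb E_n[\alpha^2]$ and $\ell:=1+\log(1+k/n)$. The minimax exercise for an $l_1$ ball is the quadratic program

$$\tilde\alpha_\lambda:=\arg\min_\alpha\left\{\|\mathcal I(\alpha)\|_\infty^2+\lambda\|\alpha\|_n^2\right\}. \tag{3.1}$$

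Our estimator is $\tilde\theta_{BP}:=\theta_{BP}(\tilde\alpha_\lambda)$ with $\lambda=\sqrt\ell/n$. It does not use $b$, $\sigma$ or $\eta$.

To bound (3.1) we need a better competitor than $\alpha_0$. The next result shows that a small perturbation of $\alpha_0$ replaces $\log k$ by $\ell$.

**Proposition 3.1.** *Suppose Assumption O holds and $\ell\le n^{1/4}$. There are weights $\alpha^*$, depending on $\pi$, such that*

$$n\,\mathbb E\|\mathcal I(\alpha^*)\|_\infty^2\le\left(\sqrt{2V\ell}+C\right)^2,\qquad \mathbb E\|\alpha^*-\alpha_0\|_n^2\le C\ell^{-2},$$

*where $C$ depends only on $\eta$. Both bounds also hold conditionally on $X_1,\dots,X_n$.*

**Theorem 3.1.** *Under the conditions of Proposition 3.1, with $C$ depending only on $\eta$,*

$$n\,\mathbb E(\tilde\theta_{BP}-\theta_0)^2\le 2Vb^2\ell+C(b^2+\sigma^2)\sqrt\ell .$$

The rate therefore does not change at $k=n$, even though exact balance is generally infeasible there. For $k=n\log n$ the risk is $O(\log\log n/n)$.

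## 4 Asymptotic optimality of $\tilde\theta_{BP}$

From now on let $L:=\log(k/n)$.

**Assumption H.** *$k/n\to\infty$ and $\log k\le n^{1/10}$.*

The ratio $k/n$ may diverge arbitrarily slowly. We have not optimized the exponent $1/10$.

**Theorem 4.1.** *Fix $b>0$ and let Assumption H hold. Then $\mathcal R(\mathcal P_1(b))$, $\mathcal R_{BP}(\mathcal P_1(b))$ and the maximum risk of $\tilde\theta_{BP}$ over $\mathcal P_1(b)$ all equal*

$$(1+o(1))\,2Vb^2\,\frac{L}{n}.$$

The least favorable laws have about $n/L^2$ weak confounders. Among units with $T_i=1$, each is shifted by slightly less than $\sqrt{2VL/n}$. Far more than $n$ irrelevant covariates show the same shift by chance. The confounders are hidden among them so well that the outcomes do not reveal even the sign of the selection bias.

## 5 Scope for improvement by DR estimators

Theorem 4.1 leaves no room for DR estimators over the whole ball. We now restrict attention to a sparse model. Fix $B>0$.

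**Assumption S.**

1. *$\beta$ has at most $s$ nonzero entries and $\|\beta\|\le B$.*
2. *$\pi$ is logistic in $p$ with at most $s$ nonzero slopes.*
3. *All eigenvalues of $G:=\mathbb E[p(X_i)p(X_i)']$ lie in $[1/2,2]$.*

Let $\mathcal P_0(s,B)$ be the set of laws in $\mathcal P_1(B\sqrt s)$ that satisfy Assumption S.

**Theorem 5.1.** *Suppose Assumption H holds, $s\log k=o(\sqrt n)$ and $\log s/L\to\vartheta\in[0,1)$. Then*

$$(1-\sqrt\vartheta)^2-o(1)\le\frac{n\,\mathcal R_{BP}(\mathcal P_0(s,B))}{2VB^2sL}\le1+o(1),$$

*and the upper bound holds for $\tilde\theta_{BP}$.*

When $\vartheta=0$, and in particular when $s=1$, the BP risk is exactly (1.1) with $b=B\sqrt s$. Sparsity of both nuisance functions is then worth nothing to a BP estimator. When $\vartheta>0$, the theorem determines the order of the risk but not its constant.

For comparison, let $\hat\beta$ minimize $\mathbb E_n[T(Y-\beta'p(X))^2]$ subject to Assumption S(1). Let $\hat\theta_{DR}:=\theta_{DR}(\tilde\alpha_\lambda,\hat\beta)$ with $\lambda=1/(s\sqrt n)$. The next result is a mean square version of the main result of Athey et al. (2018). We include it so that both classes are judged by the same criterion.

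**Proposition 5.1.** *Suppose Assumption H holds and $s\log k=o(\sqrt n)$. Uniformly over $\mathcal P_0(s,B)$,*

$$n\,\mathbb E(\hat\theta_{DR}-\theta_0)^2\le \operatorname{Var}(\gamma_0(X_i))+\sigma^2\mathbb E[\alpha_{0i}^2]+o(1)\le 2B^2+\sigma^2/\eta+o(1).$$

The middle expression is the semiparametric efficiency bound when $\mathbb E[e_i^2|X_i]=\sigma^2$. For example, if $k=n^2$ and $s=\lfloor n^{0.4}\rfloor$, the best BP estimator has risk of order $n^{-0.6}\log n$, while $\hat\theta_{DR}$ has risk $O(n^{-1})$.

**Corollary 5.1.** *Suppose $\log k\le n^{1/10}$, and let $\mathcal P$ be any model with $\mathcal P_0(1,B)\subseteq\mathcal P\subseteq\mathcal P_1(B)$. Then $\mathcal R_{BP}(\mathcal P)=O(1/n)$ if and only if $k=O(n)$.*

*Remark 5.1.* For $s=1$, the least favorable propensity scores are within $O(\sqrt{L/n})$ of a known constant. The difficulty is that the weights cannot tell which of many equally unbalanced covariates is the confounder, and $n$ weights cannot correct them all. An outcome regression identifies it easily.

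*Remark 5.2.* Qiu (2020) evaluates the remainder $\hat\theta-\theta_0-\mathbb E_n\phi$, where $\phi_i=\gamma_0(X_i)+\alpha_{0i}e_i-\theta_0$. In both of our models $\mathbb E(\mathbb E_n\phi)^2=O(1/n)$. By the triangle inequality, Theorems 4.1 and 5.1 hold unchanged for the unconditional mean square remainder.

## A Preliminary results

Write $\|W\|_{L^2}:=(\mathbb EW^2)^{1/2}$, and let $\|\cdot\|$ be the Euclidean or spectral norm. Positive constants $C,c$ may change from line to line. In Appendices B.1 and C they depend only on $\eta$. Elsewhere they may depend on all fixed parameters. Besides Hoeffding's inequality we use three standard facts.

**(F1)** If $\mathbb Ee^{W_j}\le1$ for each of at most $e^h$ variables, then $\|(\max_jW_j)_+\|_{L^2}\le h+2$. This follows from $\mathbb P\{\max_jW_j>h+t\}\le e^{-t}$.

**(F2)** For independent centered vectors $v_i\in\mathbb R^k$ with $k\ge3$, $\mathbb E\|\sum_iv_i\|_\infty^2\le C\log k\sum_i\mathbb E\|v_i\|_\infty^2$ (Dümbgen et al., 2010).

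**(F3)** Let $M\le n$. An $n\times M$ matrix with independent centered entries bounded by 2 has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5).

## B Basic lemmas

### B.1 Sampling from the $l_1$ ball

In this subsection we condition on $X_1,\dots,X_n$. Let

$$\mathcal F:=\{(\beta'p(X_i))_{i\le n}:\|\beta\|_1\le1\}\subseteq[-1,1]^n,\qquad H(t):=\min(t^2,|t|).$$

**Lemma B.1.** *For each integer $m\ge1$ there is a set $\mathcal F_m\subseteq\mathcal F$ with $\log|\mathcal F_m|\le h_m:=m\log(e(1+2k/m))$ that has the following property. For each $f\in\mathcal F$ there is a random $\tilde f\in\mathcal F_m$, with expectation denoted by $\tilde{\mathbb E}$, such that for all $i$ and $t$*

$$\tilde{\mathbb E}\tilde f=f,\qquad\tilde{\mathbb E}e^{t(\tilde f_i-f_i)}\le e^{t^2/(2m)}.$$

*Proof.* Write $f$ as a convex combination of the $2k$ vectors $\pm(p_j(X_i))_{i\le n}$. Let $\tilde f$ be the average of $m$ independent draws from that combination. There are at most $\binom{2k+m}{m}\le e^{h_m}$ such averages, and Hoeffding's lemma gives the last bound. □

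The next lemma controls the size of $f$ on all units by its size on units with $T_i=1$. It takes the place of an eigenvalue condition.

**Lemma B.2.** *For each $\mu\in(0,\sqrt n]$ there is a random variable $W$ with $\|W\|_{L^2}\le C\ell\mu^{3/2}n^{1/4}$ such that, for all $f\in\mathcal F$,*

$$\sum_iH(\mu f_i)\le\frac{18\mu^2}{\eta}\sum_iT_if_i^2+W .$$

*Proof.* For $a\in[n^{-1/2},1]$ let $y:=\log(ena^2)\ge1$ and $m:=\lceil2y/a^2\rceil\le3y/a^2$. Since $1+2k/m\le1+ka^2\le na^2(1+k/n)$, we have $h_m\le3\ell y^2/a^2$. Define

$$\Delta_a:=\Big(\max_{g\in\mathcal F_m}\sum_i(\eta/2-T_i)\mathbf 1\{|g_i|>2a\}\Big)_+ .$$

Overlap gives $\mathbb Ee^{\eta/2-T_i}\le1$, so $\|\Delta_a\|_{L^2}\le C\ell y^2/a^2$ by (F1).

By Lemma B.1, the event $|\tilde f_i-f_i|>a$ has probability at most $2e^{-ma^2/2}\le1/(na^2)$. Taking $g=\tilde f$ and averaging gives, for all $f\in\mathcal F$,

$$\frac\eta2\sum_i\mathbf 1\{|f_i|>3a\}\le\sum_iT_i\mathbf 1\{|f_i|>a\}+\Delta_a+\frac2{a^2}. \tag{B.1}$$

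Now $H(\mu f_i)=\int_0^1\omega(a)\mathbf 1\{|f_i|>3a\}\,da$, where

$$\omega(a):=3\mu H'(3\mu a)\le\min\{18\mu^2a,\ 11\mu^{3/2}a^{1/2}\}.$$

Sum over $i$. Bound the count by $n$ for $a<n^{-1/2}$, and by (B.1) otherwise. This gives the claim with

$$W:=9\mu^2+\frac{22}{\eta}\mu^{3/2}\int_{n^{-1/2}}^1a^{1/2}(\Delta_a+2a^{-2})\,da .$$

The norm bound follows from Minkowski's inequality, $\mu\le\sqrt n$, and $\int_{n^{-1/2}}^\infty a^{-3/2}\log^2(ena^2)\,da=Cn^{1/4}$. □

### B.2 Least favorable designs

Let Assumption H hold. Fix $\pi_0\in(\eta,1)$ and $\varepsilon\in(0,1/2)$, and put $V_0:=(1-\pi_0)/\pi_0$. An integer $M\le n$ and a number $u\in[\varepsilon\sqrt{2L},(1-\varepsilon)\sqrt{2L}]$ will be chosen in each proof. Set

$$q:=e^{-u^2/2},\qquad\Lambda:=qk/n,\qquad\delta:=(1-\varepsilon)(\sqrt{2L}-u)\sqrt{V_0/n}.$$

Then $q\to0$ and $cL\le n\delta^2\le CL$.

*Laws.* For a set $S$ of $M$ coordinates, define a law $P_S$ of $(X_i,T_i)$ as follows. Draw $T_i\sim\text{Bernoulli}(\pi_0)$. Given $T_i$, the coordinates $X_{ij}\in\{-1,1\}$ are independent. They have mean zero for $j\notin S$. For $j\in S$ they have mean $\delta_i$, where $\delta_i:=\delta$ if $T_i=1$ and $\delta_i:=-\delta/V_0$ otherwise. Thus $\mathbb EX_{ij}=0$ for all $j$, and Bayes' rule gives

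$$\operatorname{logit}\pi(x)-\operatorname{logit}\pi_0=\sum_{j\in S}\log\frac{1+\delta x_j}{1-\delta x_j/V_0}=(1+V_0^{-1})\,\delta\sum_{j\in S}x_j+O(M\delta^2). \tag{B.2}$$

Write $\bar x_S(x):=M^{-1}\sum_{j\in S}x_j$.

*Prior.* Take $M$ disjoint blocks of $K:=\lfloor(k-1)/M\rfloor$ coordinates, so that $K\ge k/(2M)$ for large $n$. Draw $J_l$ uniformly from block $l$, independently across blocks, and let $S=\{J_1,\dots,J_M\}$. Then draw $\mathscr X_n$ from $P_S^n$.

Call $\mathbf T:=(T_i)_{i\le n}$ *typical* if $|\mathbb E_nT-\pi_0|\le1/L$. This has probability tending to one. Given $\mathbf T$ and $S$, the columns $(X_{ij})_{i\le n}$ are independent. Let $\nu$ be their law for $j\in S$, and let $\nu_0$ be the uniform law on $\{-1,1\}^n$. Put $\mathcal C:=\{z:\nu(z)\le\Lambda\nu_0(z)\}$.

*Marks.* We add side information by rejection sampling. Call block $l$ *good* if column $J_l$ lies in $\mathcal C$. Always mark $J_l$. In a good block, also mark every other column $z$ independently with probability $\mathbf 1_{\mathcal C}(z)\nu(z)/(\Lambda\nu_0(z))$.

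Let $D_l$ be the set of marked indices in block $l$, and let $\mathscr Z:=(\mathscr X_n,D_1,\dots,D_M)$. Note that $\mathscr Z$ determines which blocks are good. Write $\mathbf P$ for the law of $(S,\mathscr Z)$ and $\mathbf E$ for its expectation.

**Lemma B.3.** *For large $n$, conditionally on any typical $\mathbf T$, the blocks are iid and:*

*(i) each block is good with probability $\nu(\mathcal C)\ge1-q$;*

*(ii) given $\mathscr Z$, the $J_l$ are independent and uniform on $D_l$;*

*(iii) given $D_l$ and that block $l$ is good, its marked columns are iid $\nu(\cdot|\mathcal C)$;*

*(iv) given that block $l$ is good, $|D_l|^{-1}$ has mean at most $4qM/n$.*

*Proof.* The blocks are iid by construction. Let $a_i:=\operatorname{artanh}\delta_i$ and $\tau^2:=\sum_ia_i^2$. Typicality gives $\tau^2=(1+o(1))n\delta^2/V_0$, so $\tau\le\sqrt{2L}-u$ for large $n$.

We have $\log(\nu(z)/\nu_0(z))=\sum_i(a_iz_i-\log\cosh a_i)$. Its mean under $\nu$ is at most $\tau^2/2$, because $a\tanh a-\log\cosh a\le a^2/2$. Since $\tau^2/2+u\tau\le L-u^2/2=\log\Lambda$, Hoeffding's inequality gives (i).

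For $j\in D$, the probability that the block is good, that $J_l=j$, that $D_l=D$ and that the columns are $(z^t)_t$ equals

$$K^{-1}\Lambda^{1-|D|}\prod_{t\in D}(\mathbf 1_{\mathcal C}\nu)(z^t)\prod_{t\notin D}(\nu_0-\mathbf 1_{\mathcal C}\nu/\Lambda)(z^t).$$

This is a product over columns and does not depend on $j\in D$. In a block that is not good, $D_l=\{J_l\}$. This proves (ii) and (iii).

In a good block, $|D_l|-1$ is Binomial$(K-1,\nu(\mathcal C)/\Lambda)$. Hence $|D_l|^{-1}$ has mean at most $\Lambda/(K\nu(\mathcal C))\le4qM/n$. □

## C Technical results for Section 3

### Proof of Proposition 3.1

Condition on $X_1,\dots,X_n$. The variables $\xi_i:=1-\alpha_{0i}$ are independent and centered, with $|\xi_i|\le1/\eta$ and $\mathbb E\xi_i^2\le V$. Hence $\psi_i(t):=\log\mathbb Ee^{t\xi_i}\le H(t)/\eta^2$. Set

$$\mu:=\sqrt n\,\ell^{-3},\qquad\rho:=\frac1{2\sqrt\ell},\qquad m_0:=\mu\sqrt{\frac{nV}{2\ell}},\qquad m:=\lceil m_0\rceil .$$

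*Step 1: bound $\sum_i\xi_if_i$ with an offset on all units.* Let

$$W_0:=\Big(\max_{g\in\mathcal F_m}\sum_i\{\mu\xi_ig_i-\psi_i(\mu g_i)\}\Big)_+ .$$

Since $2k/m_0\le C\ell^{7/2}k/n$, we have $h_m\le(m_0+1)(\ell+C\sqrt\ell)$. By (F1) and $\ell^4\le n$,

$$\|W_0\|_{L^2}/\mu\le\sqrt{nV\ell/2}+C\sqrt n. \tag{C.1}$$

Taking $g=\tilde f$ and averaging gives $\mu\sum_i\xi_if_i\le W_0+\sum_i\tilde{\mathbb E}\psi_i(\mu\tilde f_i)$ for all $f\in\mathcal F$. By convexity,

$$\psi_i(\mu\tilde f_i)\le\rho\,\psi_i\Big(\frac{\mu f_i}{\rho}\Big)+(1-\rho)\,\psi_i\Big(\frac{\mu(\tilde f_i-f_i)}{1-\rho}\Big).$$

The first term is at most $H(\mu f_i)/(\rho\eta^2)$. For the second, let $w:=\mu^2/(2m(1-\rho)^2)\le C\ell^{-5/2}$. Jensen's inequality and Lemma B.1 give

$$\tilde{\mathbb E}\psi_i\Big(\frac{\mu(\tilde f_i-f_i)}{1-\rho}\Big)\le\log\mathbb Ee^{w\xi_i^2}\le wVe^{w/\eta^2}.$$

The second terms therefore contribute in total at most

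$$\frac{nV\mu^2e^{w/\eta^2}}{2m_0(1-\rho)}\le\mu\sqrt{nV\ell/2}\,(1+C\ell^{-1/2}).$$

Together with (C.1), this gives a variable $W_1$ such that, for all $f\in\mathcal F$,

$$\sum_i\xi_if_i\le W_1+\frac{1}{\mu\rho\eta^2}\sum_iH(\mu f_i),\qquad\|W_1\|_{L^2}\le\sqrt n(\sqrt{2V\ell}+C). \tag{C.2}$$

*Step 2: move the offset to units with $T_i=1$.* Let $\kappa:=18\mu/(\rho\eta^3)\le C\sqrt n\,\ell^{-5/2}$ and

$$Z:=\max_{f\in\mathcal F}\Big\{\sum_i\xi_if_i-\kappa\sum_iT_if_i^2\Big\}\ge0 .$$

By (C.2) and Lemma B.2, $Z\le W_1+W/(\mu\rho\eta^2)$. The last term has $L^2$ norm at most $C\ell^{3/2}\mu^{1/2}n^{1/4}=C\sqrt n$. Thus $\|Z\|_{L^2}\le\sqrt n(\sqrt{2V\ell}+C)$.

*Step 3: construct the weights.* Let $f^*$ attain $Z$. The vector $(T_if_i^*)_i$ is unique by strict concavity. Set $\alpha_i^*:=\alpha_{0i}+2\kappa T_if_i^*$. The first order condition states that $\sum_i(1-\alpha_i^*)(f_i-f_i^*)\le0$ for all $f\in\mathcal F$. Hence

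$$0\le n\|\mathcal I(\alpha^*)\|_\infty=\max_{f\in\mathcal F}\sum_i(1-\alpha^*_i)f_i=Z-\kappa\sum_iT_if_i^{*2}.$$

It follows that $\|\mathcal I(\alpha^*)\|_\infty\le Z/n$ and $\|\alpha^*-\alpha_0\|_n^2\le4\kappa Z/n$. Step 2 now gives both bounds. □

### Proof of Theorem 3.1

Write $\tilde\alpha=\tilde\alpha_\lambda$. Comparing it with $\alpha^*$ in (3.1) gives

$$n\,\mathbb E\|\mathcal I(\tilde\alpha)\|_\infty^2+\sqrt\ell\;\mathbb E\|\tilde\alpha\|_n^2\le2V\ell+C\sqrt\ell .$$

Apply (2.1) with $\hat\beta=0$. The term $\mathbb E_n[\tilde\alpha e]$ is centered given $\mathscr X_n$, and its second moment is at most $\sigma^2\mathbb E\|\tilde\alpha\|_n^2/n\le C\sigma^2\sqrt\ell/n$. The other two terms are functions of $\mathscr X_n$. Their sum has $L^2$ norm at most $b\{1+(2V\ell+C\sqrt\ell)^{1/2}\}/\sqrt n$. Adding the two second moments proves the theorem. □

## D Technical results for Section 4

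**Additional notation.** Use Appendix B.2 with $M:=\lceil n/L^2\rceil$ and $u:=\varepsilon\sqrt{2L}$. Then $q=e^{-\varepsilon^2L}$ and $M\delta^2\le C/L$. Let $g_S:=(T_i(\bar x_S(X_i)-\delta))_{i\le n}$. Under any law of $(S,\mathscr Z)$, let $S'$ be a conditionally independent copy of $S$ given $\mathscr Z$. With $C_1$ from Lemma D.1, define

$$\mathcal B:=\{\|g_S\|^2>C_1L^2\}\cup\{|\langle g_S,g_{S'}\rangle|>C_1L^{-1/2}\}.$$

### D.1 Proof of Theorem 4.1

Theorem 3.1 gives the upper bound, since $\ell=L+O(1)$. It remains to bound $\mathcal R(\mathcal P_1(b))$ from below.

*Step 1: enforce overlap.* Let $A_S:=\{x:\delta|\sum_{j\in S}x_j|\le L^{-1/4}\}$ and $r:=P_S\{X_i\notin A_S\}$. The value of $r$ does not depend on $S$. Given $T_i$, the sum $\delta\sum_{j\in S}X_{ij}$ has mean $O(1/L)$, so Hoeffding's inequality gives $r\le2e^{-c\sqrt L}$.

Let $Q_S:=P_S(\cdot|X_i\in A_S)$. This conditioning leaves the propensity score on $A_S$ unchanged. By (B.2), that score tends to $\pi_0>\eta$ uniformly on $A_S$.

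*Step 2: choose two outcome laws.* Let $b':=b/(1+\delta)$. Draw $(X_i,T_i)$ from $Q_S$ and set

$$Y_i^*=\pm b'(\bar x_S(X_i)-\delta)+e_i,$$

with independent $e_i\sim N(0,\sigma^2)$. For large $n$ these laws belong to $\mathcal P_1(b)$. Since $\bar x_S$ has mean zero under $P_S$, the Cauchy–Schwarz inequality gives

$$|\mathbb E_{Q_S}\bar x_S|\le C\sqrt{r(M^{-1}+\delta^2)}=o(\delta).$$

So $\theta_0=\mp\theta_*$, where $\theta_*=(1+o(1))b\delta$ does not depend on $S$.

*Step 3: show that $\mathcal B$ remains rare.* Let $\mathbf Q$ be $\mathbf P$ conditioned on $X_i\in A_S$ for all $i$. Under $\mathbf Q$ the prior of $S$ is unchanged, and the sample is iid $Q_S$ given $S$. Also $\mathbf Q\le(1-r)^{-n}\mathbf P\le e^{2nr}\mathbf P$.

Use the same symbols for mass functions. Let $\Omega$ be the event that $\mathbf T$ is typical and $\mathbf Q(\mathscr Z)\ge\mathbf P(\mathscr Z)/L$. The second requirement fails with $\mathbf Q$-probability at most $1/L$. Moreover $|Q_S\{T_i=1\}-\pi_0|\le r=o(1/L)$. Hence $\mathbf Q(\Omega)\to1$. On $\Omega$,

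$$\mathbf Q(S,S',\mathscr Z)=\frac{\mathbf Q(S,\mathscr Z)\,\mathbf Q(S',\mathscr Z)}{\mathbf Q(\mathscr Z)}\le Le^{4nr}\,\mathbf P(S,S',\mathscr Z).$$

Now $rL^7\to0$ and $n\ge L^{10}$. By Lemma D.1, for large $n$,

$$\mathbf Q(\mathcal B\cap\Omega)\le CL\exp(4nr-n/L^7)\le e^{-L^3/2}. \tag{D.1}$$

*Step 4: show that the outcomes look like noise.* Given $\mathscr Z$, the observed outcomes are $\pm b'g_S$ plus Gaussian noise, with $S$ drawn from $\mathbf Q(\cdot|\mathscr Z)$. Fix either sign. Let $d(\mathscr Z)$ be the total variation distance between this mixture and the law of the noise alone.

Let $\varphi$ be the part of the likelihood ratio contributed by those $S$ with $\|g_S\|^2\le C_1L^2$. The omitted mass is at most $\mathbf Q(\mathcal B|\mathscr Z)$. So, with the variance taken under the noise law,

$$d(\mathscr Z)\le\mathbf Q(\mathcal B|\mathscr Z)+\tfrac12\sqrt{\operatorname{Var}\varphi}.$$

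The Gaussian moment formula gives

$$\begin{aligned}\operatorname{Var}\varphi&=\mathbb E_{\mathbf Q}\Big[\mathbf 1\{\|g_S\|^2\vee\|g_{S'}\|^2\le C_1L^2\}\big(e^{b'^2\langle g_S,g_{S'}\rangle/\sigma^2}-1\big)\Big|\mathscr Z\Big]\\&\le e^{CL^{-1/2}}-1+e^{CL^2}\,\mathbf Q(\mathcal B|\mathscr Z).\end{aligned}$$

By (D.1) and $\mathbf Q(\Omega)\to1$, we get $\mathbb E_{\mathbf Q}d(\mathscr Z)\to0$.

*Step 5: conclude.* By Step 4, the two mixture laws of the data are at total variation distance $o(1)$. For every $t$ we have $\frac12\{(t-\theta_*)^2+(t+\theta_*)^2\}\ge\theta_*^2$. Integrating against the minimum of the two laws gives

$$\mathcal R(\mathcal P_1(b))\ge(1-o(1))\theta_*^2=(1-o(1))(1-\varepsilon)^4\,2V_0b^2L/n .$$

Finally let $\varepsilon\downarrow0$ and $\pi_0\downarrow\eta$. □

### D.2 Additional results

**Lemma D.1.** *There is a constant $C_1$ such that $\mathbf P(\mathcal B|\mathbf T)\le Ce^{-n/L^7}$ for all large $n$ and all typical $\mathbf T$.*

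*Proof.* Condition on $\mathbf T$. Let $z^{1,l}$ and $z^{2,l}$ be the columns of block $l$ selected by $S$ and $S'$. These pairs are iid across blocks, and both marginals are $\nu$.

By Lemma B.3, the law of a pair is at least $(1-q)(1-4q)\,\nu(\cdot|\mathcal C)^{\otimes2}$. This is the contribution of the event that the block is good and the two selected indices differ. Also $\nu^{\otimes2}\ge(1-q)^2\nu(\cdot|\mathcal C)^{\otimes2}$. The two laws are therefore within $5q$ in total variation.

Couple each pair, independently across blocks, with $(z^{3,l},z^{4,l})\sim\nu^{\otimes2}$ so that they differ with probability at most $5q$. Let $N$ be the number of blocks in which they differ. The binomial tail bound gives, for large $n$,

$$\mathbb P\{N\ge M/L^5\}\le(5eqL^5)^{M/L^5}\le e^{-n/L^7}.$$

For $t=1\dots4$, let $U_t$ be the $n\times M$ matrix with entries $T_i(z_i^{t,l}-\delta)$, and let $g_t$ be the average of its columns. Then $g_1=g_S$ and $g_2=g_{S'}$. Each $U_t$ has independent centered entries. By (F3), all four norms are at most $C\sqrt n$ with probability at least $1-8e^{-n}$. When this holds and $N<M/L^5$,

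$$\|g_t\|\le C\sqrt{n/M}\le CL,\qquad\|g_1-g_3\|\vee\|g_2-g_4\|\le C\sqrt{nN}/M\le CL^{-3/2}.$$

Hence $|\langle g_1,g_2\rangle-\langle g_3,g_4\rangle|\le CL^{-1/2}$.

Finally, $U_4$ is independent of $g_3$. Given $g_3$ with $\|g_3\|\le CL$, Hoeffding's inequality shows that $|\langle g_3,g_4\rangle|>L^{-1/2}$ has probability at most $2e^{-cM/L^3}\le2e^{-cn/L^5}$. Adding the three probabilities proves the lemma. □

## E Technical results for Section 5

### Proof of Theorem 5.1

The upper bound is Theorem 3.1 with $b=B\sqrt s$. For the lower bound, use Appendix B.2 with $M:=s$ and $u:=\sqrt{2\log s}+\varepsilon\sqrt{2L}$. Since $\vartheta<1$, this choice is allowed for small $\varepsilon$ and large $n$. Note that $sq\le e^{-\varepsilon^2L}\to0$ and $s\delta\to0$.

*Step 1: choose the laws.* By (B.2), the propensity score under $P_S$ is logistic with $s$ slopes and tends to $\pi_0$ uniformly. The matrix $G$ has unit diagonal. Its other entries vanish, except for pairs in $S$, where they equal $\delta^2/V_0$. Hence $\|G-I\|\to0$.

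Let $e_i\sim N(0,\sigma^2)$. Take either $\gamma_0=B\sqrt s\,\bar x_S$, for which $\theta_0=0$, or $\gamma_0\equiv B$, for which $\theta_0=B$. For large $n$ all these laws lie in $\mathcal P_0(s,B)$.

Fix any weights $\alpha$, and let $R$ be their maximum risk. We show that $R\ge(1-o(1))B^2s\delta^2$, so we may assume $R\le B^2s\delta^2=o(1)$. The weights are the same under both outcome laws. Averaging the risks over $S$ therefore gives

$$\mathbf E(\mathbb E_n[\alpha\bar x_S])^2\le\frac{R}{B^2s},\qquad\mathbf E(\mathbb E_n\alpha-1)^2\le\frac R{B^2},\qquad\mathbf E\|\alpha\|_n^2\le\frac{nR}{\sigma^2}. \tag{E.1}$$

*Step 2: compute the posterior mean of $\bar x_S$.* Let $\Omega$ be the event that $\mathbf T$ is typical and every block is good. It is determined by $\mathscr Z$, and $\mathbf P(\Omega)\to1$ because $sq\to0$.

By symmetry, all $z_i$ with $T_i=1$ have the same mean $\delta_{\mathbf T}$ under $\nu(\cdot|\mathcal C)$. For typical $\mathbf T$, their average has mean $\delta$ and variance at most $C/n$ under $\nu$. Since $\nu(\mathcal C)\ge1/2$, it follows that $|\delta_{\mathbf T}-\delta|\le Cn^{-1/2}=o(\delta)$.

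On $\Omega$, for $T_i=1$, Lemma B.3(ii) gives

$$\mathbf E[\bar x_S(X_i)|\mathscr Z]=\frac1s\sum_{l=1}^s\frac1{|D_l|}\sum_{j\in D_l}X_{ij}=:\delta_{\mathbf T}+\zeta_i .$$

Set $\zeta_i:=0$ when $T_i=0$. Condition on $\mathbf T$, $\Omega$ and the sets $D_l$. By Lemma B.3(iii), $\zeta_i$ is then centered with variance at most $s^{-2}\sum_l|D_l|^{-1}$. Lemma B.3(iv) yields $\mathbf E[\mathbf 1_\Omega\|\zeta\|_n^2]\le4q/n$.

*Step 3: combine.* Since $\alpha$ is a function of $\mathscr Z$, (E.1) and the Cauchy–Schwarz inequality give

$$\mathbf E[\mathbf 1_\Omega\delta_{\mathbf T}\mathbb E_n\alpha]=\mathbf E\big[\mathbf 1_\Omega\mathbb E_n[\alpha\bar x_S]\big]-\mathbf E\big[\mathbf 1_\Omega\mathbb E_n[\alpha\zeta]\big]\le\sqrt{\frac R{B^2s}}\Big(1+\frac{2B\sqrt{sq}}{\sigma}\Big).$$

By the middle bound in (E.1), the left side is $(1+o(1))\delta$. Hence $R\ge(1-o(1))B^2s\delta^2$, uniformly in $\alpha$. Finally,

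$$\frac{n\delta^2}{2L}\to V_0(1-\varepsilon)^2(1-\varepsilon-\sqrt\vartheta)^2 .$$

Let $\varepsilon\downarrow0$ and $\pi_0\downarrow\eta$. □

### Proof of Proposition 5.1

Write $\tilde\alpha=\tilde\alpha_\lambda$. By (F2), $\mathbb E\|\mathcal I(\alpha_0)\|_\infty^2\le C\log k/n=o(\lambda)$. Comparing $\tilde\alpha$ with $\alpha_0$ and with $0$ in (3.1) gives

$$\mathbb E\|\tilde\alpha\|_n^2\le\mathbb E[\alpha_{0i}^2]+o(1),\qquad\mathbb E\|\mathcal I(\tilde\alpha)\|_\infty^2\le C\lambda,\qquad\|\mathcal I(\tilde\alpha)\|_\infty\le1 .$$

Let $\hat G_T:=\mathbb E_n[Tpp']$. Let $\Omega$ be the event that all entries of $\hat G_T-\mathbb E\hat G_T$ are at most $\eta/(8s)$ in absolute value. By Hoeffding's inequality, $\mathbb P(\Omega^c)\le2k^2e^{-cn/s^2}=o(k^{-2})$.

The vector $v:=\hat\beta-\beta$ has at most $2s$ nonzero entries, and the eigenvalues of $\mathbb E\hat G_T$ are at least $\eta/2$. On $\Omega$, the definition of $\hat\beta$ therefore gives

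$$\frac{\eta}{8s}\|v\|_1^2\le v'\hat G_Tv\le2\|v\|_1\|\mathbb E_n[Tpe]\|_\infty .$$

By (F2), $\mathbb E[\|v\|_1^2|\mathscr X_n]\le Cs^2\log k/n$ on $\Omega$. Off $\Omega$ we use $\|v\|_1\le2B\sqrt s$. Thus

$$n\,\mathbb E(v'\mathcal I(\tilde\alpha))^2\le C\lambda s^2\log k+4B^2ns\,\mathbb P(\Omega^c)=o(1).$$

The first two terms of (2.1) are uncorrelated. Their second moments sum to at most $\{\operatorname{Var}(\gamma_0(X_i))+\sigma^2\mathbb E\|\tilde\alpha\|_n^2\}/n$. The claim follows from $\operatorname{Var}(\gamma_0(X_i))\le2B^2$ and $\mathbb E[\alpha_{0i}^2]\le1/\eta$. □

### Proof of Corollary 5.1

If $k=O(n)$, apply Theorem 3.1. Otherwise apply Theorem 5.1 with $s=1$ along a subsequence on which $k/n\to\infty$. □
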